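\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CD}{\operatorname{CD}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The Eldan--Gross inequality on arbitrary product spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that there is a universal $c>0$ such that every non-constant Boolean function $f$ on any finite product of probability spaces satisfies
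\[
\E\sqrt{\sum_{j=1}^n \Var_j(f)\log\frac{e}{\Var_j(f)}}
\ge c\Var(f)\sqrt{\log\Big(1+\frac{e}{\sum_{j=1}^n\Inf_j(f)^2}\Big)},
\]
where $\Var_j$ is the variance in the $j$-th variable and $\Inf_j(f)=\E\Var_j(f)$. The logarithm on the left is of the smallest possible order. On the biased cube we find the optimal order of the constant, as a function of the bias, both in the Eldan--Gross inequality and in Talagrand's one-sided version. For products of separable metric probability spaces, we replace the positive curvature assumed by Ivanisvili and Zhang with a necessary and sufficient condition, Gaussian isoperimetry of the factors. We also obtain the corresponding inequality for isoperimetric profiles between exponential and Gaussian. The two general results hold with a separate logarithmic gain for each variable. In this form the first one also contains Talagrand's $L^1$--$L^2$ inequality for Boolean functions.
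\end{abstract}

\maketitle

{\footnotesize
\noindent{\em 2020 Mathematics Subject Classification.} 60E15; 68R05; 47D07.

\noindent{\em Key words.} Boolean functions. Influences. Product spaces. Isoperimetric inequality. Rearrangement.}

\section{Introduction}

Let $(\Omega,\mu)$ be the product of probability spaces $(\Omega_j,\mu_j)$, $1\le j\le n$, and let $\E_j$ denote integration in the $j$-th variable. A \emph{Boolean function} is a measurable map $f:\Omega\to\{-1,1\}$. For such $f$ put
\[
\Var_j(f):=1-(\E_jf)^2,\qquad
\Inf_j(f):=\E|f-\E_jf|=\E\Var_j(f),\qquad
W(f):=\sum_{j=1}^n\Inf_j(f)^2 .
\]
Note also that $\|f-\E f\|_1=\Var(f)$. When $\Omega=\{-1,1\}^n$, an edge of the cube is called \emph{sensitive} if $f$ differs at its endpoints, and $s_f(x)$ is the number of sensitive edges at $x$. Throughout, $c$ and $C$ denote positive universal constants, which we do not try to optimize.

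Our starting point is the following theorem of Eldan and Gross.

\begin{theorem}[\cite{EG}]
For the uniform measure on $\{-1,1\}^n$ and every non-constant Boolean function $f$,
\begin{equation}\label{eq:EG}
\E\sqrt{s_f}\ge c\Var(f)\sqrt{\log\Big(1+\frac{e}{W(f)}\Big)} .
\end{equation}
\end{theorem}

Other proofs can be found in \cite{vH,EKLM,BIM}. The question goes back to Talagrand \cite{T97}. His conjecture, as recorded in \cite{IZ}, concerns the $p$-biased measure, allows the constant to depend on $p$, and has the smaller quantity $h_f:=s_f\one_{\{f=1\}}$ in place of $s_f$. For $p=1/2$ it follows from the edge-coloured inequality of Eldan, Kindler, Lifshitz and Minzer \cite[Section 3.4]{EKLM}.

Ivanisvili and Zhang \cite{IZ} extended \eqref{eq:EG} to the biased cube, with a constant depending on $p$, and to powers of a diffusion satisfying the Bakry--\'Emery condition $\CD(K,\infty)$ with $K>0$. Chen, Chen and Zhang \cite{CCZ} have since treated weakly dependent measures on cubes and hypergrids, with constants depending on the alphabet size and on a lower bound for the marginals. Quantum and higher-order versions appear in \cite{JLLZ,CL,HL}. These extensions use hypercontractivity of the underlying space. The purpose of this paper is to show that, for product measures, neither hypercontractivity nor curvature of the factors is needed.

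Let $\psi(v):=v\log(e/v)$ on $[0,1]$, with $\psi(0)=0$, and set
\[
H_j(f):=\psi(\Var_j(f)).
\]
Up to universal factors, $H_j(f)(x)$ is the entropy of $f$ on the $j$-th fibre through $x$. On the uniform cube, $\sum_jH_j(f)=s_f$. A variable of zero influence can be integrated out, so \emph{we assume from now on that all influences of $f$ are positive}. Define
\begin{equation}\label{eq:L}
W_j:=\sum_{i=j}^n\Inf_i(f)^2,\qquad
L_j:=\log\Big(\frac{e}{\Var(f)}+\frac1{W_j}\Big).
\end{equation}
Then $1\le L_1\le\dots\le L_n$ and $\log(1+e/W(f))\le 1+L_1\le 2L_1$. The variables may be listed in any order.

\begin{theorem}\label{thm:product}
Let $f$ be a Boolean function on a product of $n$ arbitrary probability spaces. Then
\begin{equation}\label{eq:weighted}
\Var(f)\le C\,\E\min\{S,\sqrt S\},\qquad\text{where}\quad S:=\sum_{j=1}^n\frac{H_j(f)}{L_j}.
\end{equation}
In particular,
\begin{equation}\label{eq:product}
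\E\sqrt{\sum_{j=1}^nH_j(f)}\ge c\Var(f)\sqrt{\log\Big(1+\frac{e}{W(f)}\Big)} .
\end{equation}
\end{theorem}

The function $\psi$ is optimal: any other function vanishing at $0$ for which \eqref{eq:product} holds is bounded below by a constant multiple of $\psi$. This follows from Theorem~\ref{thm:biased}, which gives the sharp dependence on $p$ in the biased theorem of \cite{IZ} and in Talagrand's one-sided conjecture.

The closest results in this generality are the following two. Bobkov and G\"otze \cite{BG} proved that $\E(\sum_j\Var_j(f))^{1/2}\ge c\Var(f)\sqrt{\log(e/\Var(f))}$. Their inequality has no logarithm on the left, but gains nothing from small influences. Keller \cite{Keller} sharpened the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL} by introducing the entropy of the fibres; see also \cite{GJN}. He obtained an equivalent form of
\begin{equation}\label{eq:keller}
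\Var(f)\le C\sum_{j=1}^n\frac{\E H_j(f)}{\log(e/\Inf_j(f))},
\end{equation}
which on the cube is Talagrand's $L^1$--$L^2$ inequality \cite{T94} for Boolean functions. The estimate \eqref{eq:weighted} implies both \eqref{eq:EG} and \eqref{eq:keller}, and it strengthens \eqref{eq:EG} even on the uniform cube; see Remark~\ref{rem:weights}.

\medskip

We turn to the continuous setting. Suppose that each $\Omega_j$ is a separable metric space with a Borel probability measure $\mu_j$. For a Lipschitz function $g$ on $\Omega$, let
\[
|\nabla_jg|(x):=\limsup_{y\to x_j}\frac{|g(x_1,\dots,y,\dots,x_n)-g(x)|}{\operatorname{dist}(y,x_j)},
\]
with value $0$ if $x_j$ is isolated. Gradients of Boolean functions are understood by approximation. Given weights $w_j>0$, we define
\begin{equation}\label{eq:relax}
\E\Big(\sum_jw_j|\nabla_jf|^2\Big)^{1/2}
:=\inf\ \liminf_{k\to\infty}\E\Big(\sum_jw_j|\nabla_jg_k|^2\Big)^{1/2},
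\end{equation}
the infimum being over Lipschitz $g_k:\Omega\to[-1,1]$ converging to $f$ in $L^1$. When all $w_j=1$ we write $\E|\nabla f|$. Call $\omega:[1,\infty)\to(0,\infty)$ \emph{admissible} if $\omega(s)$ is nondecreasing and $\omega(s)/\sqrt s$ is nonincreasing.

\begin{theorem}\label{thm:metric}
Let $\omega_1,\dots,\omega_n$ be admissible. Suppose that, for each $j$, every non-constant Boolean function $h$ on the separable metric probability space $\Omega_j$ satisfies
\begin{equation}\label{eq:iso}
\E|\nabla h|\ge\Var(h)\,\omega_j\Big(\log\frac{e}{\Var(h)}\Big).
\end{equation}
Then for every Boolean function $f$ on $\Omega$,
\begin{equation}\label{eq:metric weighted}
\Var(f)\le C\,\E\Big(\sum_{j=1}^n\frac{|\nabla_jf|^2}{\omega_j(L_j)^2}\Big)^{1/2}.
\end{equation}
In particular, if $\omega_j=\omega$ for all $j$, then
\begin{equation}\label{eq:metric}
\E|\nabla f|\ge c\Var(f)\,\omega\Big(\log\Big(\frac{e}{\Var(f)}+\frac1{W(f)}\Big)\Big).
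\end{equation}
\end{theorem}

For $n=1$ the conclusion \eqref{eq:metric} gives back \eqref{eq:iso} up to the factor $c$, so the hypothesis is necessary. With $\omega$ a multiple of $\sqrt s$, we see that \emph{the Eldan--Gross inequality holds on all powers of a space, with a dimension-free constant, if and only if it holds on the space itself}. Under $\CD(K,\infty)$ with $K>0$, the Bakry--Ledoux inequality \cite{BL} gives \eqref{eq:iso} with $\omega(s)=c\sqrt{Ks}$. We thus recover both continuous inequalities of \cite{IZ}; for abstract Markov triples see Remark~\ref{rem:triple}.

Unlike a curvature bound, \eqref{eq:iso} persists, with a smaller constant, when the measure is multiplied by any measurable density bounded away from $0$ and $\infty$. It also covers the measures proportional to $e^{-|x|^\alpha}dx$ on $\real$, $1\le\alpha<2$, which are not hypercontractive. For these one may take $\omega(s)=c_\alpha s^{1-1/\alpha}$; see \cite{BCR}.

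Without the term $1/W(f)$, \eqref{eq:metric} is a form of E.~Milman's tensorization theorem \cite{Milman}, which followed \cite{BH,BCR}. Inequalities of Kahn--Kalai--Linial type for measures between exponential and Gaussian are proved in \cite{KMSen,CEL,BHuou}. Those concern geometric influences and uniform enlargement, whereas \eqref{eq:metric} bounds the Euclidean boundary measure.

\medskip

As in \cite{BKKKL,Keller}, we pass to a monotone function on $(0,1)^n$ and use hypercontractivity of the binary digits. Two further steps are needed, because the boundary in \eqref{eq:product} is not a sum over the variables. First, we rearrange a real function which records both the sign of $f$ and the local thickness of its boundary. Second, the entropy of a fibre does not control the sensitivity to binary digits pointwise. We therefore introduce another noise operator, which it does control, and compare the two operators on monotone functions.

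\section{Product probability spaces}\label{sec:product}

This section contains the proofs of Theorem~\ref{thm:product} and of the following result.

\begin{theorem}\label{thm:biased}
Let $p\in(0,1)$ and $\sigma=4p(1-p)$. Give $\{-1,1\}^n$ the measure $(p\delta_1+(1-p)\delta_{-1})^{\otimes n}$. Then every non-constant Boolean function $f$ satisfies
\begin{align}
\E\sqrt{s_f}&\ge\frac{c}{\sqrt{\sigma\log(e/\sigma)}}\Var(f)\sqrt{\log\Big(1+\frac{e}{W(f)}\Big)},\label{eq:two}\\
\E\sqrt{h_f}&\ge\frac{c}{\sqrt{\log(e/\sigma)}}\Var(f)\sqrt{\log\Big(1+\frac{e}{W(f)}\Big)}.\label{eq:one}
\end{align}
For every $p$, both constants are optimal among dimension-free constants, up to a universal factor. Moreover, if each sensitive edge is assigned to one of its endpoints, then \eqref{eq:one} remains true with $h_f(x)$ replaced by the number of edges assigned to $x$.
\end{theorem}

We begin with the rearrangement. The cube $(0,1)^n$ always carries Lebesgue measure, and \emph{monotone} means nondecreasing in every variable. Put $\sgn r=1$ for $r>0$ and $\sgn r=-1$ otherwise. For measurable $\rho:\Omega\to[-1,1]$ define
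\[
\B_j(\rho):=\int_0^1\E\,\Psi\big(\E_j\one_{\{\rho>r\}},\,\E_j\one_{\{\rho\le-r\}}\big)\,dr,
\qquad \Psi(a,b):=a\psi(b)+b\psi(a).
\]
To rearrange $\rho$ in the first variable is to replace $\Omega_1$ by $(0,1)$ and $\rho$ by
\[
\rho'(s,y):=\inf\{r:\mu_1(\rho(\cdot,y)\le r)\ge s\}.
\]
Let $\rho^*:(0,1)^n\to[-1,1]$ be the result of doing this in the variables $1,\dots,n$ in turn.

\begin{lemma}\label{lem:rearrange}
The function $\rho^*$ is measurable and monotone, and has the same distribution as $\rho$. For every $j$,
\[
\B_j(\rho^*)\le\B_j(\rho),\qquad \Inf_j(\sgn\rho^*)\le\Inf_j(\sgn\rho).
\]
\end{lemma}

\begin{proof}
It is enough to examine one step. We have $\rho'(s,y)\le r$ if and only if $s\le\mu_1(\rho(\cdot,y)\le r)$. So $\rho'$ is measurable, is nondecreasing in $s$, and has the distribution of $\rho$. It also retains any monotonicity that $\rho$ has in the other variables.

Fix $r\ge0$. Let $A=\{\rho>r\}$ and $B=\{\rho\le-r\}$, and let $A',B'$ be the corresponding sets for $\rho'$. We claim that for $0<\tau\le1$,
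\begin{equation}\label{eq:claim}
\E\big[\one_{B'}\min\{\E_j\one_{A'},\tau\}\big]\le\E\big[\one_B\min\{\E_j\one_A,\tau\}\big].
\end{equation}
For $j=1$ this is an equality. For $j\ne1$, freeze all variables except $x_1$ and $y=x_j$. Up to endpoints, the sections of the new sets are $A'_y=(1-\mu_1(A_y),1)$ and $B'_y=(0,\mu_1(B_y))$. Write $a=\E_j\one_A$ and $a'=\E_j\one_{A'}$. Every measurable $U\subset\Omega_1$ satisfies
\[
\int_Ua\,d\mu_1=\int\mu_1(U\cap A_y)\,d\mu_j(y)
\ge\int\big(\mu_1(U)+\mu_1(A_y)-1\big)_+\,d\mu_j(y)=\int_0^{\mu_1(U)}a'(s)\,ds.
\]
Now fix $y$ and take $U=B_y\cap\{a<\tau\}$. This gives
\[
\int_{B_y}\min\{a,\tau\}\,d\mu_1=\int_Ua\,d\mu_1+\tau\big(\mu_1(B_y)-\mu_1(U)\big)
\ge\int_0^{\mu_1(B_y)}\min\{a',\tau\}\,ds.
\]
Integrating in $y$ and in the frozen variables proves \eqref{eq:claim}. By the reflection $s\mapsto1-s$, the same argument works with $A$ and $B$ interchanged.

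Since $\psi(a)=\int_0^1\min\{a,\tau\}\,d\tau/\tau$ and
\[
\E\Psi(\E_j\one_A,\E_j\one_B)=\E[\one_A\psi(\E_j\one_B)]+\E[\one_B\psi(\E_j\one_A)],
\]
we obtain $\B_j(\rho')\le\B_j(\rho)$. For $r=0$ we have $\Inf_j(\sgn\rho)=4\E[\one_B\E_j\one_A]$, so the case $\tau=1$ gives the statement about influences.
\end{proof}

From now on $f$ is fixed and $L_j$ is given by \eqref{eq:L}. We let $f^*:=\sgn\rho^*$, where $\rho:\Omega\to[-1,1]\setminus\{0\}$ is any measurable function with $\sgn\rho=f$. By Lemma~\ref{lem:rearrange},
\begin{equation}\label{eq:fstar}
f^*\text{ is monotone},\qquad\Var(f^*)=\Var(f),\qquad\Inf_j(f^*)\le\Inf_j(f).
\end{equation}

For a self-adjoint operator $0\le R\le I$ on $L^2$, write $\En_R(g):=\langle g,(I-R)g\rangle$. We shall use
\begin{equation}\label{eq:basic}
\En_R(g)\le2\En_R(h)+2\|g-h\|_2^2,\qquad
\|g-Rg\|_2^2\le\En_R(g),\qquad
\En_{R_1\cdots R_n}\le\sum_j\En_{R_j}.
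\end{equation}
In the last inequality the $R_j$ commute, and it follows from the spectral theorem.

Identify $(0,1)$, up to a null set, with an infinite uniform cube by binary expansion. Let $P_t$ be the heat semigroup of this cube: independently, each digit is kept with probability $e^{-t}$ and resampled otherwise. Let $P^{(j)}$ be $P_{1/L_j}$ acting on the $j$-th variable of $(0,1)^n$, and put $P=P^{(1)}\cdots P^{(n)}$. The next lemma adapts the martingale argument of \cite{FS,vH,IZ} to a different time in each variable.

\begin{lemma}\label{lem:martingale}
We have $\En_P(f^*)\ge\Var(f)/34$.
\end{lemma}

\begin{proof}
We first show that if $\E h=0$ and $0<t\le1$, then
\begin{equation}\label{eq:hyper}
\En_{P_t^{\otimes n}}(h)\ge\frac1{17}\Big(\|h\|_2^2-\frac{e^{1/(2t)}}{12}\|h\|_1^2\Big).
\end{equation}
We may assume that the right side is positive. As $1-e^{-1/16}\ge1/17$, it suffices to prove $\langle h,P_t^{\otimes n}h\rangle\le e^{-1/16}\|h\|_2^2$. For $t\ge1/16$ this follows from the spectral gap. For $t<1/16$ we have $\|h\|_1^2/\|h\|_2^2\le12e^{-1/(2t)}\le e^{-1/(4t)}$. Bonami's inequality \cite{Bonami} states that $\|P_{t/2}^{\otimes n}h\|_2\le\|h\|_{1+e^{-t}}$; it extends to infinitely many digits by martingale convergence. With H\"older's inequality and $\tanh(t/2)\ge t/4$, it gives
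\[
\langle h,P_t^{\otimes n}h\rangle\le\|h\|_{1+e^{-t}}^2
\le\|h\|_2^2\Big(\frac{\|h\|_1^2}{\|h\|_2^2}\Big)^{\tanh(t/2)}\le e^{-1/16}\|h\|_2^2.
\]
This proves \eqref{eq:hyper}.

Put $V=\Var(f)$ and $W_{n+1}=0$. Let $m$ be the number of indices $j$ with $W_j\ge V^2$. Decompose $f^*-\E f^*=\Delta_m+\dots+\Delta_n$, where
\[
\Delta_m=\E_{m+1}\cdots\E_nf^*-\E f^*,\qquad
\Delta_j=\E_{j+1}\cdots\E_n(f^*-\E_jf^*)\quad(j>m).
\]
If $m=0$, the first term vanishes and is omitted below. The terms have disjoint Walsh spectra. Also, $\Delta_j$ depends only on the variables $i\le j$, and for these $1/L_i\ge1/L_j$. Hence $\En_P(\Delta_j)\ge\En_{P_{1/L_j}^{\otimes n}}(\Delta_j)$, and \eqref{eq:hyper} yields
\[
\En_P(f^*)=\sum_{j=m}^n\En_P(\Delta_j)\ge\frac1{17}\Big(V-\frac1{12}\sum_{j=m}^ne^{L_j/2}\|\Delta_j\|_1^2\Big).
\]
It remains to bound the last sum by $6V$. We have $\|\Delta_m\|_1\le\|f^*-\E f^*\|_1=V$ and $e^{L_m}\le4/V^2$, so the term $j=m$ is at most $2V$. For $j>m$ we have $\|\Delta_j\|_1\le\Inf_j(f)$ by \eqref{eq:fstar}, and $e^{L_j}\le4/W_j$ because $W_j<V$. Therefore
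\[
\sum_{j>m}e^{L_j/2}\|\Delta_j\|_1^2\le2\sum_{j>m}\frac{W_j-W_{j+1}}{\sqrt{W_j}}\le4\sqrt{W_{m+1}}\le4V.\qedhere
\]
\end{proof}

We now introduce the second noise operator. For $x\in(0,1)$ and $L\ge1$ let
\[
v(x):=4x(1-x),\qquad\ell(x):=\log\frac e{v(x)},\qquad q_L(x):=\frac{\ell(x)}{4(\ell(x)+L)},
\]
and define
\[
T_Lh(x):=h(x)+\int_0^1\big(h(y)-h(x)\big)\big(q_L(x)+q_L(y)\big)\,dy.
\]
As $q_L\le1/4$, this is a symmetric Markov operator. Moreover,
\begin{equation}\label{eq:ET}
\En_{T_L}(h)=\iint(h(x)-h(y))^2q_L(x)\,dx\,dy=\int q_L(h-\E h)^2+\Var(h)\int q_L,
\end{equation}
so $0\le T_L\le I$. Let $T^{(j)}$ be $T_{L_j}$ acting on the $j$-th variable, and put $T=T^{(1)}\cdots T^{(n)}$. The following one-dimensional comparison is proved in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
If $h:(0,1)\to\real$ is bounded and nondecreasing, and $L\ge1$, then $\En_{P_{1/L}}(h)\le24\,\En_{T_L}(h)$.
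\end{proposition}

Although $T_L$ need not preserve monotonicity, this comparison passes to products. This gives the lower bound on which all our theorems rest.

\begin{lemma}\label{lem:lower}
We have $\En_P(f^*)\le102\,\En_T(f^*)$, and consequently $\Var(f)\le C\,\En_T(f^*)$.
\end{lemma}

\begin{proof}
Put $g=Tf^*$ and $h_j=\prod_{i\ne j}T^{(i)}f^*$, so that $g=T^{(j)}h_j$. The function $h_j$ is nondecreasing in $x_j$, since it is obtained by averaging $f^*$ in the other variables. By \eqref{eq:basic} and Proposition~\ref{prop:compare}, applied on each fibre,
\[
\En_{P^{(j)}}(g)\le2\En_{P^{(j)}}(h_j)+2\|h_j-T^{(j)}h_j\|_2^2\le50\,\En_{T^{(j)}}(h_j).
\]
For $\lambda_1,\dots,\lambda_n\in[0,1]$ one has
\[
\sum_j(1-\lambda_j)\prod_{i\ne j}\lambda_i^2\le\sum_j(1-\lambda_j)\prod_{i<j}\lambda_i=1-\prod_j\lambda_j.
\]
The spectral theorem for the commuting operators $T^{(j)}$ thus gives $\sum_j\En_{T^{(j)}}(h_j)\le\En_T(f^*)$. Using \eqref{eq:basic} once more,
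\[
\En_P(f^*)\le2\|f^*-g\|_2^2+2\sum_j\En_{P^{(j)}}(g)\le102\,\En_T(f^*).
\]
The second assertion follows from Lemma~\ref{lem:martingale}.
\end{proof}

For the upper bound we use the robust form of Talagrand's inequality \cite{T93}, due to Khot, Minzer and Safra \cite{KMS}; see also \cite{EKLM}. Appendix~\ref{app:robust} contains a short proof with the stated constant.

\begin{proposition}\label{prop:robust}
Let $F$ be a Boolean function on the uniform cube. Assign each sensitive edge to one of its endpoints, and let $d(z)$ be the number of edges assigned to $z$. Then $\Var(F)\le\pi\,\E\sqrt d$.
\end{proposition}

\begin{lemma}\label{lem:master}
For every measurable $\rho:\Omega\to[-1,1]\setminus\{0\}$ with $\sgn\rho=f$,
\[
\Var(f)\le C\bigg(\E\Big(\frac1{|\rho|}-1\Big)+\sum_{j=1}^n\frac{\B_j(\rho)}{L_j}\bigg).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:rearrange} and~\ref{lem:lower}, it suffices to prove
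\begin{equation}\label{eq:upper}
\En_T(f^*)\le2\pi\,\E\Big(\frac1{|\rho^*|}-1\Big)+\pi\sum_j\frac{\B_j(\rho^*)}{L_j}.
\end{equation}
Let $X$ be uniform on $(0,1)^n$, and let $Y$ be obtained from $X$ by one step of $T$. The pairs $(X_j,Y_j)$ are independent, and each is exchangeable. For $z\in\{-1,1\}^n$ define $X^z$ by $X^z_j=X_j$ if $z_j=1$ and $X^z_j=Y_j$ otherwise. Then $(X^z,X^{-z})$ has the law of $(X,Y)$ for each $z$.

Put $u(z)=\rho^*(X^z)$ and $F=\sgn u$. Almost surely, $u$ has no zero. Assign each sensitive edge of $F$ to an endpoint at which $|u|$ is smallest. Writing $\E_z$ for the uniform average over $z$, Proposition~\ref{prop:robust} gives
\[
\En_T(f^*)=\E|f^*(X)-f^*(Y)|=\E\,\E_z|F(z)-F(-z)|\le2\,\E\Var(F)\le2\pi\,\E\,\E_z\sqrt d.
\]
We have
\[
\sqrt d\le\frac1{|u|}-1+|u|\,d.
\]
Indeed, this is clear if $d=0$, and otherwise the right side is at least $2\sqrt d-1\ge\sqrt d$. The terms $1/|u|-1$ produce the first term of \eqref{eq:upper}.

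Let $z^{\oplus j}$ be $z$ with its $j$-th sign changed. Counting each sensitive edge from its positive endpoint,
\[
\E_z\big[|u|\,d\big]=\sum_j\E_z\min\{u(z)_+,\,u(z^{\oplus j})_-\}.
\]
Let $X^{[j]}$ be $X$ with $X_j$ replaced by $Y_j$. By exchangeability,
\[
\E\,\E_z\big[|u|\,d\big]=\sum_j\int_0^1\mathbb P\big(\rho^*(X)>r,\ \rho^*(X^{[j]})\le-r\big)\,dr.
\]
Condition on $(X_i)_{i\ne j}$. On this fibre, $\{\rho^*>r\}$ and $\{\rho^*\le-r\}$ are disjoint intervals at the two ends of $(0,1)$, of lengths $a$ and $b$, say. Since $q_{L_j}$ is symmetric about $1/2$, the conditional probability is
\[
b\int_0^aq_{L_j}+a\int_0^bq_{L_j}\le\frac{\Psi(a,b)}{2L_j}.
\]
Here we used $q_L\le\ell/(4L)$ and
\[
\int_0^a\ell\le\int_0^a\Big(\log\frac1x+\log\frac1{1-x}\Big)dx\le\psi(a)+a\le2\psi(a).
\]
Thus $\E\,\E_z[|u|\,d]\le\sum_j\B_j(\rho^*)/(2L_j)$, and \eqref{eq:upper} follows.
\end{proof}

Both theorems now follow by choosing $\rho$.

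\begin{proof}[Proof of Theorem~\ref{thm:product}]
Take $\rho=f/\max\{1,\sqrt S\}$. For $0<r<1$ put $a=\E_j\one_{\{\rho>r\}}$ and $b=\E_j\one_{\{\rho\le-r\}}$. Then
\[
\min\{a,b\}\le\min\{\E_j\one_{\{f=1\}},\E_j\one_{\{f=-1\}}\}\le\Var_j(f).
\]
Since $\psi$ is increasing,
\[
\Psi(a,b)=ab\Big(\log\frac ea+\log\frac eb\Big)\le2\max\{a,b\}\,\psi(\min\{a,b\})\le2(a+b)H_j(f).
\]
Now $\int_0^1(a+b)\,dr=\E_j|\rho|$, and $H_j(f)$ does not depend on $x_j$. Hence $\B_j(\rho)\le2\E[|\rho|H_j(f)]$, and
\[
\sum_j\frac{\B_j(\rho)}{L_j}\le2\E[|\rho|S]=2\,\E\min\{S,\sqrt S\}.
\]
Also $1/|\rho|-1=(\sqrt S-1)_+\le\min\{S,\sqrt S\}$. So Lemma~\ref{lem:master} gives \eqref{eq:weighted}. Finally, \eqref{eq:product} follows from $L_j\ge L_1\ge\frac12\log(1+e/W(f))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biased}]
On the biased cube $\sum_jH_j(f)=\psi(\sigma)s_f$, so \eqref{eq:two} is a case of \eqref{eq:product}.

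Next fix an assignment of the sensitive edges, and let $d(x)$ count those assigned to $x$. Assigning every edge to its endpoint in $\{f=1\}$ gives $d=h_f$. Put $S'=d\log(e/\sigma)/L_1$ and $\rho=f/\max\{1,\sqrt{S'}\}$. Only sensitive edges in direction $j$ contribute to $\B_j(\rho)$. One that is assigned to $x$ contributes at most
\[
\frac{\mu(\{x\})}{\mu_j(\{x_j\})}\,\Psi(p,1-p)\,|\rho(x)|\le4\log(e/\sigma)\,\mu(\{x\})\,|\rho(x)|,
\]
because $\Psi(p,1-p)=p(1-p)\log(4e^2/\sigma)$ and $p(1-p)\le\mu_j(\{x_j\})$. It follows that $\sum_j\B_j(\rho)/L_j\le4\E[|\rho|S']\le4\E\sqrt{S'}$. Lemma~\ref{lem:master} gives $\Var(f)\le C\E\sqrt{S'}$, which proves \eqref{eq:one} with $d$ in place of $h_f$.

For optimality we may assume $p\le1/2$, by the symmetry $x\mapsto-x$. Take $n=\lfloor1/p\rfloor$ and $f(x)=\max_jx_j$. Then $\mu(f=-1)=(1-p)^n\in[1/4,e^{-1/2}]$, so $\Var(f)\ge3/4$. Also $s_f\le n\le4/\sigma$ and $W(f)\le n\sigma^2\le4\sigma$. Hence the constant in \eqref{eq:two} cannot exceed $C/\sqrt{\sigma\log(e/\sigma)}$. For \eqref{eq:one} take $n=1$ and $f(x)=x_1$. Then $\E\sqrt{h_f}=p\le\sigma/2$, $\Var(f)=\sigma$ and $W(f)=\sigma^2$, so the constant cannot exceed $1/(2\sqrt{\log(e/\sigma)})$.
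\end{proof}

\begin{remark}\label{rem:weights}
To deduce \eqref{eq:keller}, list the influences $I_j=\Inf_j(f)$ in decreasing order. We may assume that the sum in \eqref{eq:keller} is at most $1$. Since $I_i\le\E H_i(f)$,
\[
W_j=\sum_{i\ge j}\psi(I_i)\frac{I_i}{\log(e/I_i)}\le\psi(I_j)\le2\sqrt{I_j}.
\]
Thus $L_j\ge\log\big(e+1/(2\sqrt{I_j})\big)\ge\frac14\log(e/I_j)$, and $\Var(f)\le C\E S$ gives \eqref{eq:keller}.

On the uniform cube, $H_j(f)\in\{0,1\}$, so $\sqrt S\le\sum_{j\le k}H_j(f)+\sqrt{s_f/L_{k+1}}$ for each $k<n$. With $C$ as in \eqref{eq:weighted}, we obtain
\[
\sum_{j\le k}\Inf_j(f)\le\frac{\Var(f)}{2C}
\quad\Longrightarrow\quad
\E\sqrt{s_f}\ge\frac{\Var(f)}{2C}\sqrt{\log\Big(e+\frac1{\sum_{j>k}\Inf_j(f)^2}\Big)}.
\]
For balanced $f$, a single variable of small but fixed influence keeps the right side of \eqref{eq:EG} bounded. The bound above still tends to infinity as the sum of the other squared influences tends to zero.
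\end{remark}

\section{Continuous analogues without curvature}\label{sec:metric}

We deduce Theorem~\ref{thm:metric} from Lemma~\ref{lem:lower}, with $\rho=f$. As in \cite{Milman}, each factor is compared with a log-concave measure on the line. Here the model depends on $L_j$, and it is chosen to match $T_{L_j}$. For $L\ge1$ put
\[
J_L:=2v\sqrt{q_L}=v\,\phi(\ell),\qquad\phi(s):=\sqrt{\frac s{s+L}},\qquad J_L(0)=J_L(1)=0.
\]
On $[1,\infty)$ the function $\phi$ is increasing and concave, and $\phi'\le\phi/2$. The function $w\mapsto w\phi(\log(e/w))$ on $(0,1]$ therefore has first derivative $\phi-\phi'\in(0,1]$ and second derivative $(\phi''-\phi')/w\le0$. It follows that $J_L$ is concave and $4$-Lipschitz on $[0,1]$. It is smooth and positive on $(0,1)$.

Let $\Phi_j$ solve $\Phi_j'=J_{L_j}(\Phi_j)$ with $\Phi_j(0)=1/2$. This is an increasing diffeomorphism from $\real$ onto $(0,1)$. The probability measure $\nu_j$ with distribution function $\Phi_j$ is log-concave, since $(\log\Phi_j')'=J_{L_j}'(\Phi_j)$ is nonincreasing. Put $\nu=\nu_1\otimes\dots\otimes\nu_n$ and $\Phi(z)=(\Phi_1(z_1),\dots,\Phi_n(z_n))$.

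We need two standard facts about a probability measure $\nu=e^{-U}dz$ on $\real^n$ with $U$ smooth and convex. Let $Q_t$ be the symmetric Markov semigroup generated by $\Delta-\nabla U\cdot\nabla$. First, $Q_tg$ is smooth for bounded $g$ and $t>0$. Second, Ledoux's inequality \cite{Ledoux} states that for bounded Lipschitz $g$,
\begin{equation}\label{eq:ledoux}
\|g-Q_tg\|_{L^1(\nu)}\le\sqrt{2t}\,\E_\nu|\nabla g|.
\end{equation}
It follows by duality from $|\nabla Q_th|\le\|h\|_\infty/\sqrt{2t}$; see \cite[Section 4.7]{BGL}. By \eqref{eq:relax}, it extends to Boolean $g$.

The next lemma is the comparison principle of Ros \cite{Ros} and Barthe \cite{Barthe}. We include a proof that works directly with the definition \eqref{eq:relax}.

\begin{lemma}\label{lem:symmetrize}
Suppose that $\E|\nabla h|\ge2J_{L_j}(\mu_j(h=-1))$ for every $j$ and every Boolean $h$ on $\Omega_j$. Then $\E_\nu|\nabla(f^*\circ\Phi)|\le\E_\mu|\nabla f|$.
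\end{lemma}

\begin{proof}
We replace the factors one at a time, and it suffices to treat the first. Write $J=J_{L_1}$ and $b(y)=\mu_1(f(\cdot,y)=-1)$, where $y$ denotes the remaining variables. The rearranged function, transported to $(\real,\nu_1)$, is $f'(z,y)=\sgn(\Phi_1(z)-b(y))$. We must show that $\E|\nabla f'|\le\E|\nabla f|$.

Let $g_k\to f$ be as in \eqref{eq:relax}. Passing to a subsequence, we may assume that $\E|\nabla g_k|$ converges to the original lower limit, and that $g_k(\cdot,y)\to f(\cdot,y)$ in $L^1(\mu_1)$ for almost every $y$. The functions $b_k=(1-\E_1g_k)/2$ are Lipschitz, take values in $[0,1]$, and converge to $b$ almost everywhere. The reverse Fatou lemma gives
\begin{equation}\label{eq:average}
2|\nabla_ib_k|\le\E_1|\nabla_ig_k|,\qquad i\ge2.
\end{equation}
By hypothesis, $\liminf_k\E_1|\nabla_1g_k|\ge2J(b)$ almost everywhere. Hence $\eta_k:=(2J(b_k)-\E_1|\nabla_1g_k|)_+$ tends to $0$ almost everywhere, and $\E\eta_k\to0$ by bounded convergence.

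Choose a smooth nondecreasing $\chi$ equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The Lipschitz functions $G_k(z,y)=\chi\big(k(\Phi_1(z)-b_k(y))\big)$ converge to $f'$ almost everywhere, and so in $L^1$. By the chain rule and the substitution $s=\Phi_1(z)$,
\begin{align*}
\int|\nabla G_k|\,d\nu_1
&\le\int_0^1k\chi'\big(k(s-b_k)\big)\Big(J(s)^2+\sum_{i\ge2}|\nabla_ib_k|^2\Big)^{1/2}ds\\
&\le2\Big(J(b_k)^2+\sum_{i\ge2}|\nabla_ib_k|^2\Big)^{1/2}+\frac8k\\
&\le\Big(\sum_{i\ge1}\big(\E_1|\nabla_ig_k|\big)^2\Big)^{1/2}+\eta_k+\frac8k
\ \le\ \E_1|\nabla g_k|+\eta_k+\frac8k.
\end{align*}
We used, in order, that $J$ is $4$-Lipschitz, then \eqref{eq:average}, and then Minkowski's inequality. Integrate in $y$, let $k\to\infty$, and take the infimum over the sequences $(g_k)$.
\end{proof}

The link between the model measure and $T_L$ is a Hardy inequality.

\begin{lemma}\label{lem:hardy}
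For $L\ge1$ and bounded $h\in C^1(0,1)$ we have $\En_{T_L}(h)\le6\int_0^1J_L^2\,(h')^2$.
\end{lemma}

\begin{proof}
Write $q=q_L$ and $J=J_L$, and assume without loss of generality that $h(1/2)=0$. For $0<y\le x\le1/2$,
\[
\frac{q(y)}{q(x)}\le\frac{\ell(y)}{\ell(x)}\le1+\log\frac xy.
\]
So $M(x):=\int_0^xq\le2xq(x)\le v(x)q(x)$, which means that $2M\le J\sqrt q$ on $(0,1/2]$. Integrating by parts,
\[
\int_\varepsilon^{1/2}qh^2=-M(\varepsilon)h(\varepsilon)^2-2\int_\varepsilon^{1/2}Mhh'
\le\Big(\int_\varepsilon^{1/2}qh^2\Big)^{1/2}\Big(\int_\varepsilon^{1/2}J^2(h')^2\Big)^{1/2}.
\]
Letting $\varepsilon\to0$ and arguing symmetrically on $(1/2,1)$, we get $\int qh^2\le\int J^2(h')^2$. Finally, $\int q=2M(1/2)\le2q(1/2)=2\min q$. Therefore \eqref{eq:ET} gives
\[
\En_{T_L}(h)\le2\int qh^2+2\int q\int h^2\le6\int qh^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Multiply the metric of $\Omega_j$ by $\omega_j(L_j)/2$. This multiplies $|\nabla_j|$ by $2/\omega_j(L_j)$, so it suffices to show that $\Var(f)\le C\E|\nabla f|$ in the new metrics. By admissibility,
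\[
\frac{\omega_j(s)}{\omega_j(L_j)}\ge\min\Big\{1,\sqrt{\frac s{L_j}}\Big\}\ge\sqrt{\frac s{s+L_j}},\qquad s\ge1.
\]
Since $\Var(h)=v(\mu_j(h=-1))$ for Boolean $h$, the assumption \eqref{eq:iso} now implies the hypothesis of Lemma~\ref{lem:symmetrize}.

Put $\tilde f=f^*\circ\Phi$ and $g=(Q_1\tilde f)\circ\Phi^{-1}$. Then $g$ is bounded and smooth on $(0,1)^n$. By \eqref{eq:basic}, Lemma~\ref{lem:hardy} and a change of variables,
\[
\En_T(g)\le6\sum_j\int_{(0,1)^n}J_{L_j}(x_j)^2(\partial_jg)^2\,dx=6\,\E_\nu|\nabla Q_1\tilde f|^2\le6\,\En_{Q_1}(\tilde f).
\]
The last step is the spectral theorem together with $\lambda e^{-2\lambda}\le1-e^{-\lambda}$ for $\lambda\ge0$. We also have $\|f^*-g\|_2^2\le\En_{Q_1}(\tilde f)$. Using \eqref{eq:basic}, then $|\tilde f|=1$, and then \eqref{eq:ledoux} with Lemma~\ref{lem:symmetrize}, we conclude that
\[
\En_T(f^*)\le14\,\En_{Q_1}(\tilde f)\le14\,\|\tilde f-Q_1\tilde f\|_{L^1(\nu)}\le14\sqrt2\,\E|\nabla f|.
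\]
Lemma~\ref{lem:lower} now gives \eqref{eq:metric weighted}. Since $\omega(L_j)\ge\omega(L_1)$, \eqref{eq:metric} follows.
\end{proof}

\begin{remark}\label{rem:triple}
Apart from rescaling, the metrics were used only in Lemma~\ref{lem:symmetrize}, through the chain rule and \eqref{eq:average}. Suppose instead that the factors are diffusion Markov triples, as in \cite{IZ}, and put $|\nabla_jg|=\Gamma_j(g)^{1/2}$. In \eqref{eq:relax}, use smooth functions of finitely many bounded elements of the algebras of the factors. This class is closed under $\E_j$ and under smooth composition. The chain rule is the diffusion property, and \eqref{eq:average} is the triangle inequality for the pointwise seminorm $\Gamma_i^{1/2}$. So Theorem~\ref{thm:metric} holds in this setting, with the same proof.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

We may assume $\E h=0$. Let $h_k$ be the conditional expectation of $h$ given the first $k$ digits, and let $U_k=\{x:\min\{x,1-x\}\le2^{-k}\}$. We claim that
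\begin{equation}\label{eq:dyadic}
\|h-h_k\|_2^2\le\frac32\int_{U_k}h^2,\qquad k\ge0.
\end{equation}
For $k\le1$ this is clear, as $U_k=(0,1)$. Let $k\ge2$ and $\delta=2^{-k}$. The two extreme dyadic intervals of length $\delta$ contribute at most $\int_{U_k}h^2$. Each other interval contributes at most $\delta/4$ times the squared oscillation of $h$ on it. By monotonicity, these contributions add up to at most
\[
\frac\delta4\big(h(1-\delta)-h(\delta)\big)^2\le\frac14\int_0^\delta\big(h(1-x)-h(x)\big)^2dx\le\frac12\int_{U_k}h^2.
\]
This proves \eqref{eq:dyadic}.

The operator $P_{1/L}$ is the average of the conditional expectations given the random set of digits that are kept. Let $N\ge0$ be the number of digits before the first resampled one, so that $\mathbb P(N\le k)\le(k+1)/L$. Conditioning on fewer digits can only increase the $L^2$ error. Hence
\[
\En_{P_{1/L}}(h)\le\sum_{k\ge0}\mathbb P(N=k)\|h-h_k\|_2^2\le\frac32\int_0^1h(x)^2\,\mathbb P(x\in U_N)\,dx.
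\]
Since $\min\{x,1-x\}\ge v(x)/4$, the event $x\in U_N$ forces $N+1\le3+\log_2(1/v(x))\le3\ell(x)$. Thus
\[
\mathbb P(x\in U_N)\le\min\Big\{1,\frac{3\ell(x)}L\Big\}\le\frac{4\ell(x)}{\ell(x)+L}=16q_L(x).
\]
We obtain $\En_{P_{1/L}}(h)\le24\int q_Lh^2$, which is at most $24\,\En_{T_L}(h)$ by \eqref{eq:ET}. \qed

\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

We follow the usual duality proof of the $L^1$ Poincar\'e inequality; see for instance \cite{ILvHV}. Let $D_jF(z)=(F(z)-F(z^{\oplus j}))/2$. Extend $F$ multilinearly and put $F_t(z)=F(e^{-t}z)$. Then $|D_jF_t(z)|=e^{-t}|\partial_jF(e^{-t}z)|$. Bessel's inequality for the product measure on the cube with mean $e^{-t}z$ gives $(1-e^{-2t})\sum_j|\partial_jF(e^{-t}z)|^2\le1$. Hence
\[
\sum_j|D_jF_t(z)|^2\le\frac1{e^{2t}-1},\qquad t>0.
\]
The product $|D_jF||D_jF_t|$ takes the same value at both ends of an edge in direction $j$. Also, $|D_jF|$ is the indicator that this edge is sensitive. Counting each sensitive edge twice at the endpoint to which it is assigned, and applying the Cauchy--Schwarz inequality, we get
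\[
\Var(F)=\int_0^\infty\sum_j\E[D_jF\,D_jF_t]\,dt\le2\,\E\sqrt d\int_0^\infty\frac{dt}{\sqrt{e^{2t}-1}}=\pi\,\E\sqrt d,
\]
where the first equality follows from the Walsh expansion. \qed

\end{document}
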